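# A Short Proof by Symmetry for Graph Matching with Community Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two graphs are obtained by independently sampling, with a fixed probability $s>0$, the edges of a stochastic block model with $n^\alpha$ equal communities, $0<\alpha<1$, and inter-community edge probability $b\log n/n$. Singhal, Cullina and Kiyavash proved that, when the community labels are known, comparing community degree vectors matches all vertices with high probability if $2bs(1-\sqrt{1-s^2})>2-\alpha$. Their proof expands the joint distribution of three degrees. We give a shorter proof, with the same constant, which uses the symmetry between the two graphs to reduce the problem to two expected distances. It applies unchanged to unequal communities of size at most $n^{1-\alpha}$.

## 1 Introduction

In graph matching, one observes two correlated networks on the same users and tries to recover the correspondence between their vertices. When one network is public and the other is anonymized, a successful matching reveals identities. It is therefore useful to know how much an attacker gains from side information.

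Singhal, Cullina and Kiyavash [1] showed that community labels alone can suffice. Their *naive algorithm* records how many neighbors a vertex has in each of the other communities, and matches these records by Hamming distance. Their main achievability result [1, Theorem 1] gives an explicit condition under which every vertex is matched correctly.

Most of their proof is spent on the probabilities that a given community favors the correct candidate or a wrong one. Both depend on three degrees at once. They are found by conditioning on two degrees in the unobserved underlying graph, truncating a double series, and evaluating the configurations that remain.

**Contributions.** We prove the theorem without computing either probability. The difference of the two is a difference of expectations. The unfavorable one is bounded by symmetry: if the two copies of a vertex disagree in some coordinate, a wrong candidate can agree with at most one of them, and the two possibilities are equally likely. These facts give an error bound in terms of only the expected distances of a correct pair and of a wrong pair (Lemma 1). Each expectation takes one line to estimate.

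We retain the exponential Markov inequality and the union bound of [1]. The conditioning, the series and the enumeration of configurations disappear. So does the need for equal community sizes, an assumption made in [1] to keep the analysis manageable.

As a supplement, Section 4.2 gives a single short argument for the two statements in [1] that percolation matching makes no errors. It assumes correct seeds, and side information independent of the edges. The main proof does not use it, and we do not address how many seeds are needed to percolate.

Section 2 reviews related work, Section 3 fixes the model, Section 4 contains the proofs, and Section 5 concludes.

## 2 Literature Review

The closest work is [1], to which the algorithms and the condition in Theorem 1 are due. The naive algorithm also appears in Singhal's thesis [2]. We know of no later proof of this theorem. Exchangeability and Chernoff bounds are standard tools, and our contribution is their combination in Lemma 1.

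Pedarsani and Grossglauser [3] introduced the edge sampling model for Erdős–Rényi graphs, and Cullina and Kiyavash [4] sharpened its information theoretic analysis. For two communities, Rácz and Sridhar [5] determined the exact matching threshold, and Chai and Rácz [6] gave an efficient algorithm when the correlation is large enough. Yang, Shin and Chung [7] used known communities to build vertex signatures from partition trees.

Matching degree vectors is also a form of database alignment, studied by Cullina, Mittal and Kiyavash [8]. Related rules count common neighbors among individually identified vertices; see Wang et al. [9] and Fraiman and Nisenzon [10]. These works analyze estimators other than the naive algorithm.

Percolation matching is due to Yartseva and Grossglauser [11], who built on the vertex-by-vertex exposure of Janson et al. [12]. We use that exposure in Section 4.2. The intuition that correct pairs collect marks before wrong pairs do is stated in [1], where it is credited to [11].

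## 3 The Graph Matching Problem

### 3.1 Stochastic Block Model

Fix a partition of $[n]$ into communities $C_1,\dots,C_K$. The underlying graph $G$ has independent edges, present with probability $p=a\log n/n$ inside a community and $q=b\log n/n$ between communities. Here $a\ge b>0$ are constants and logarithms are natural. The setting of [1, Theorem 1] is $K=n^\alpha$ and $|C_k|=n^{1-\alpha}$, for a fixed $\alpha\in(0,1)$.

### 3.2 Problem Formulation

Fix $s\in(0,1]$. Each of the graphs $G_1$ and $G_2$ keeps each edge of $G$ with probability $s$, all choices being independent. We write $i$ for a vertex of $G_1$ and $i'$ for its copy in $G_2$. The pair $(i,j')$ is *correct* if $i=j$, and *wrong* otherwise.

The attacker sees both graphs and some side information, and wants to find the correct pairs. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

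## 4 Graph Matching Algorithms with Side Information

### 4.1 The Naive Algorithm

Suppose that the community labels are known in both graphs. Let $d_i(k)$ be the number of neighbors of $i$ in community $k$ of $G_1$, and define $d_{j'}(k)$ in the same way in $G_2$. For $i,j\in C_{k_0}$, put

$$\Delta_{ij'}=\sum_{k\ne k_0}\mathbf 1\big(d_i(k)\ne d_{j'}(k)\big).$$

The naive algorithm assigns to each $i$ a vertex $j'$ of the same community that minimizes $\Delta_{ij'}$. However ties are broken, it can fail only if $\Delta_{ii'}\ge\Delta_{ij'}$ for two distinct vertices $i,j$ of one community. The following lemma bounds the probability of such an event, with no reference to graphs.

**Lemma 1.** *Let $(X_k,Y_k,Z_k)$ be finitely many independent random triples of integers, each with the same distribution as $(Y_k,X_k,Z_k)$. Put*

$$D=\sum_k\mathbf 1(X_k\ne Y_k),\qquad D'=\sum_k\mathbf 1(X_k\ne Z_k).$$

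*If $0<\sigma<1$ and $\mathbb ED\le(1-\sigma)\,\mathbb ED'$, then*

$$P(D\ge D')\le\exp\!\Big(-\big(1-\sqrt{1-\sigma^2}\,\big)\,\mathbb ED'\Big).$$

*Proof.* Let $W_k=\mathbf 1(X_k\ne Z_k)-\mathbf 1(X_k\ne Y_k)$. The event $W_k=-1$ says that $Z_k=X_k\ne Y_k$. It is disjoint from the equally likely event $Z_k=Y_k\ne X_k$, so

$$P(W_k=-1)\le\tfrac12P(X_k\ne Y_k).\tag{1}$$

For $0<z<1$ and $w\in\{-1,0,1\}$ we have $z^w=1-(1-z)w+\frac{(1-z)^2}{z}\mathbf 1(w=-1)$. Taking expectations and using (1) gives

$$\mathbb Ez^{W_k}\le1-(1-z)P(X_k\ne Z_k)+\frac{1-z^2}{2z}P(X_k\ne Y_k).$$

By Markov's inequality, independence, and $1+x\le e^x$,

$$P(D\ge D')\le\prod_k\mathbb Ez^{W_k}\le\exp\!\Big(-(1-z)\,\mathbb ED'+\frac{1-z^2}{2z}\,\mathbb ED\Big).$$

Take $z=\sqrt{(1-\sigma)/(1+\sigma)}$, for which $(1-\sigma)\frac{1-z^2}{2z}=\sigma z$. The exponent is then at most $-(1-z-\sigma z)\,\mathbb ED'$, and $(1+\sigma)z=\sqrt{1-\sigma^2}$. ∎

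We now prove the main result. The case of equal communities is [1, Theorem 1].

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $s\in(0,1]$, and suppose that every community has at most $n^{1-\alpha}$ vertices. If*

$$b>\frac{2-\alpha}{2s\big(1-\sqrt{1-s^2}\,\big)},$$

*then with high probability the naive algorithm matches every vertex correctly.*

*Proof.* By continuity, we can fix $\sigma\in(0,s)$ with $2bs(1-\sqrt{1-\sigma^2})>2-\alpha$. For distinct $i,j\in C_{k_0}$ and each $k\ne k_0$, let

$$(X_k,Y_k,Z_k)=\big(d_i(k),\,d_{i'}(k),\,d_{j'}(k)\big).$$

Different triples depend on disjoint sets of vertex pairs, so they are independent. For the same reason $Z_k$ is independent of $(X_k,Y_k)$. The two graphs play identical roles in the model, so $(X_k,Y_k)$ has the same distribution as $(Y_k,X_k)$. Thus the triples are as in Lemma 1, with $D=\Delta_{ii'}$ and $D'=\Delta_{ij'}$.

Each community counted by $\Delta_{ii'}$ is joined to $i$ by an edge that survives in exactly one of the two graphs. Hence

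$$\mathbb E\Delta_{ii'}\le 2s(1-s)\,nq.\tag{2}$$

Community $k$ is counted by $\Delta_{ij'}$ whenever $X_k+Z_k=1$, and $X_k+Z_k$ is binomial with parameters $2|C_k|$ and $qs$. Hence

$$\mathbb E\Delta_{ij'}\ge\sum_{k\ne k_0}2|C_k|\,qs\,(1-qs)^{2|C_k|-1}=(2s-o(1))\,nq.\tag{3}$$

The error term is uniform in $i$ and $j$, because $n^{1-\alpha}q\to0$ and $n^{1-\alpha}=o(n)$.

Since $\sigma<s$, (2) and (3) give $\mathbb E\Delta_{ii'}\le(1-\sigma)\,\mathbb E\Delta_{ij'}$ for large $n$. Apply Lemma 1, recall that $nq=b\log n$, and sum over the at most $n^{2-\alpha}$ choices of $(i,j)$. The algorithm fails with probability at most

$$n^{\,2-\alpha-2bs(1-\sqrt{1-\sigma^2})+o(1)}\longrightarrow0.\qquad∎$$

The proof also explains the constant. The factor $2bs$ comes from the expected distance of a wrong pair. The $s$ under the square root is the fraction of that distance which the correct pair saves.

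### 4.2 Percolation Algorithms

This supplement treats the no-error statements in [1, Theorems 2 and 3].

A percolation algorithm starts from a set of correct pairs, the seeds. Each eligible pair has a positive integer threshold, and all correct pairs are eligible. In each round, the algorithm selects at most $B$ matched pairs that it has not yet used, and uses them one per step. Using $(u,v')$ gives a mark to every $(i,j')$ with $ui\in E(G_1)$ and $v'j'\in E(G_2)$. At the end of the round, it greedily matches eligible pairs that have reached their thresholds and whose vertices are both free, until none remains.

We assume that the seeds, the eligible pairs and the thresholds are jointly independent of the edges, and we condition on them. All choices of order may depend only on the neighborhoods inspected so far and on independent randomness.

**Lemma 2.** *Suppose that every correct pair has threshold at most $R$. A given wrong pair with threshold $r$ is the first wrong pair to be matched with probability at most $\big(p(R+Bp)\big)^r$.*

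*Proof.* Let the pair be $(i,j')$. Stop the run as soon as $i$ or $j'$ is matched or any error occurs. Until then, each step uses a pair $(u,u')$ with $u\notin\{i,j\}$, and the vertex pairs $ui$ and $uj$ have not been inspected in either graph. Let $p_{ui},p_{uj}\le p$ be their edge probabilities in $G$.

Given the past, this step marks $(i,i')$ with probability $p_{ui}s^2$, and marks $(i,j')$ with probability $p_{ui}p_{uj}s^2$. Summing over steps, given any history, the expected number of further marks of $(i,j')$ is at most $p$ times that of $(i,i')$.

The latter expectation is at most $R+Bp$. Indeed, the run stops by the end of the round in which $(i,i')$ receives its $R$th mark, and each remaining step of that round adds a mark with probability at most $p$.

So, given any history, $(i,j')$ receives another mark with probability at most $p(R+Bp)$. Apply this at the start and after each of its first $r-1$ marks. ∎

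**Theorem 2.** *Under the assumptions of this subsection, with high probability no wrong pair is matched in either of the following cases.*

*(a) There are $K=\omega(\log^2n)$ equal communities, the eligible pairs are those within a community, all thresholds equal $2$, and $B\le K$.*

*(b) All pairs are eligible and $B=1$. Pairs in an imperfect matching $F$, independent of the edges, have threshold $r_c$, and the others have threshold $r_m$. The thresholds are constants with $1\le r_c\le r_m$ and $r_m\ge3$. Each wrong pair belongs to $F$ with probability at most $p_f=o\big(n^{r_c-2}(\log n)^{-r_c}\big)$.*

*Proof.* Sum the bound of Lemma 2 over the eligible wrong pairs. In case (a), since $K\le n$, the sum is at most

$$\frac{n^2}{K}\,p^2(2+Kp)^2=O\!\Big(\frac{\log^2n}{K}+\frac{\log^4n}{n}\Big)=o(1).$$

In case (b), averaging over $F$ gives $O\big(n^2(p_f\,p^{r_c}+p^{r_m})\big)=o(1)$. ∎

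Part (a) is the first assertion of [1, Theorem 2]. We make no claim about its second assertion, a seed count for which [1] appeals to earlier work. Part (b) contains [1, Theorem 3], which requires $r_m\ge4$ and $p_f=o(n^{r_c-3}(\log n)^{-2r_c})$. The independence of $F$ is also assumed there. It excludes computing $F$ from the same edges on which the percolation runs.

## 5 Conclusions

The guarantee for the naive algorithm follows from independence across communities, symmetry between the two graphs, and the two expectations (2) and (3). The joint distribution of the degrees is never needed.

Lemma 1 assumes neither sparsity nor identically distributed coordinates. It may therefore be useful for other vertex signatures with independent coordinates. A natural next question is what replaces (1) when the two graphs are sampled at different rates, so that the symmetry is lost.
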